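# A short proof of the covariance confidence bound for stable count laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr constructed an upper confidence bound for the operator norm of the normalized covariance deficit of a homogeneous real-stable count law. It requires neither a known mean nor a lower bound on the category probabilities. We give a shorter proof for the same estimator. After the deficit is written as a Gram matrix and its two factors are interchanged, normalization error and the removal of rare categories become one change of weights in a scalar sum. Matrix concentration is applied only to the empirical pair law with fixed weights, so it involves no projection, compression or conditioning. The argument also lowers both sample-size constants, allows the two batches to coincide, and estimates every eigenvalue. Beyond elementary facts, its only external input is the matrix Bernstein inequality.

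**Keywords.** covariance estimation; count distributions; Gram matrices; real-stable polynomials.

## 1 Introduction and relation to previous work

Let $A$ record the counts of $k$ balls in $m$ categories, and suppose that its generating polynomial is real stable. The normalized deficit $D$ measures how far $\operatorname{Cov}(A)$ lies below the multinomial covariance with the same mean. The main theorem of Schubr [1, Theorem 3.1] bounds $\|D\|$ from two independent batches of observations, however rare some categories may be. We reprove it in full as Theorem 3.1 below.

The proof in [1] is the only earlier one we know. It controls the mean through Poisson-binomial marginals and scalar Bernstein. A Frobenius perturbation estimate handles renormalization, and a separate block-matrix inequality handles discarded categories. The proof then conditions on the first batch and computes the range, mean and variance of a projected and compressed random matrix.

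Two changes remove most of this work. First, the estimator $\widehat C_H$ is compared with $D$ along the chain

$$\widehat C_H\;\approx\;\kappa F^TF\;\sim\;\kappa FF^T\;\approx\;\kappa GG^T\;\sim\;\kappa G^TG=D,\qquad \kappa=k-1,$$

where $\approx$ means close in norm and $\sim$ means having the same nonzero eigenvalues. The matrices $FF^T$ and $GG^T$ are differently weighted sums of the same rank-one matrices. One scalar estimate for their difference replaces both the perturbation estimate and the block-matrix inequality.

Second, we concentrate the empirical pair law before anything depending on the estimated mean is applied to it. Its range and variance then follow at once from convexity, while the projection and compression merely select a test vector. In addition, a direct tail bound for square roots replaces the Poisson-binomial representation and scalar Bernstein.

Several ideas are retained from [1]: the estimator, the diagonal and entrywise bounds on the pair law, the use of an aggregate chi-square error for normalization and centering, and matrix Bernstein [2] applied to whole counts.

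The other ingredients also have precedents. Lemma 2.1 is a case of Gårding's inequality [3]. For laws on subsets, its conclusion characterizes 1-entropic independence [4, Theorem 4]. The Hessian sign condition in Lemma 2.2 is standard for log-concave polynomials [5]. The square-root tail bound goes back to Okamoto [6] for binomial laws, and chi-square bounds for add-constant smoothing appear in [7, Section 4.1]. Concentration with population weights before passing to empirical weights is familiar for graph Laplacians [8, 9]. Interchanging Gram factors to compare spectra is a standard device for kernel operators [10]. Our contribution is the shorter argument obtained by combining these ideas. Apart from matrix Bernstein, everything we need from these sources is proved below.

## 2 Stable counts and the Gram representation

Let $A=(A_1,\dots,A_m)$ be a random vector of nonnegative integers with sum $k\ge2$, and let $p(z)=\mathbb E\prod_i z_i^{A_i}$. We assume that the law is *stable*: $p(z)\ne0$ whenever every $z_i$ lies in the open upper half-plane. Put

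$$q=\frac{\mathbb EA}{k},\quad Q=\operatorname{diag}(q),\quad u=\sqrt q,\quad \kappa=k-1,\quad D=I-uu^T-\frac1kQ^{-1/2}\operatorname{Cov}(A)Q^{-1/2}. \tag{1}$$

As in [1], $D$ is formed on the support of $q$ and extended by zeros. Norms are Euclidean for vectors and spectral for matrices. The labels of two ordered distinct balls have conditional and unconditional laws

$$\Pi(A)_{ij}=\frac{A_i(A_j-\mathbf 1_{i=j})}{k\kappa},\qquad J=\mathbb E\,\Pi(A). \tag{2}$$

Both matrices are symmetric, with nonnegative entries summing to one.

**Lemma 2.1 (Multinomial domination).** *For every $z\in(0,\infty)^m$,*

$$p(z)\le(q^Tz)^k. \tag{3}$$

*Proof.* Consider the real polynomial

$$p(z+\zeta\mathbf 1)=\mathbb E\prod_i(\zeta+z_i)^{A_i}=\zeta^k+k(q^Tz)\zeta^{k-1}+\dots+p(z).$$

Stability and conjugation rule out nonreal zeros, and it is positive for $\zeta\ge0$. It therefore equals $\prod_{j=1}^k(\zeta+\lambda_j)$ with all $\lambda_j>0$. The arithmetic–geometric mean inequality for the $\lambda_j$ is (3). □

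**Lemma 2.2 (Gram structure).** *There are $x_1,\dots,x_m\in\mathbb R^m$ with $\|x_i\|\le1$ and $\sum_iq_ix_i=0$ such that*

$$J_{ij}=q_iq_j(1-x_i^Tx_j),\qquad D_{ij}=\kappa\sqrt{q_iq_j}\,x_i^Tx_j. \tag{4}$$

*Moreover, $\|D\|\le1$.*

*Proof.* For $f\in\mathbb R^m$ and small real $\zeta$,

$$p(\mathbf 1+\zeta f)=1+k\zeta\,q^Tf+\binom k2\zeta^2f^TJf+O(\zeta^3).$$

Comparison with (3) shows that $M=qq^T-J$ is positive semidefinite. Since $M_{ii}\le q_i^2$, it is the Gram matrix of vectors $q_ix_i$ with $\|x_i\|\le1$. These vectors sum to zero because $\mathbf 1^TM\mathbf 1=0$. By (2), $\operatorname{Cov}(A)=k(Q-qq^T-\kappa M)$, which gives the formula for $D$. Thus $D\succeq0$, while $D\preceq I$ by (1). □

## 3 Unknown-mean calibration

Let $A^{(1)},\dots,A^{(N_0)}$ and $\widetilde A^{(1)},\dots,\widetilde A^{(N_1)}$ be two batches, each consisting of independent copies of $A$. The batches may depend on each other.

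**Theorem 3.1 (The confidence bound).** *Let $0<\varepsilon\le1$, $0<\delta<1$ and $L=\log(4m/\delta)$. Suppose that*

$$N_0\ge\frac{512\,m\kappa L}{k\varepsilon^2},\qquad N_1\ge\frac{656\,m\kappa^2L}{\varepsilon^2}. \tag{5}$$

*The first batch determines*

$$\widehat q=\frac1{kN_0}\sum_{a=1}^{N_0}A^{(a)},\qquad t=\frac L{kN_0},\qquad c=1+2mt,\qquad r_i=\frac{\widehat q_i+2t}{c},$$

*together with $R=\operatorname{diag}(r)$, $v=\sqrt r$, $P=I-vv^T$ and*

$$\tau=\frac{\varepsilon}{64\kappa},\qquad H=\{i:r_i\ge\tau/m\},\qquad w_r=\sum_{i\notin H}r_i.$$

*With a subscript $H$ indicating the principal submatrix, let*

$$\widehat J=\frac1{N_1}\sum_{a=1}^{N_1}\Pi(\widetilde A^{(a)}),\qquad \widehat C_H=-\kappa\big(PR^{-1/2}\widehat JR^{-1/2}P\big)_H, \tag{6}$$

$$U=\max\{0,\lambda_{\max}(\widehat C_H)\}+\frac\varepsilon2+16\kappa w_r. \tag{7}$$

*Outside an event of probability at most $\delta$,*

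$$\big|\lambda_{\max}(\widehat C_H)-\|D\|\big|\le\frac\varepsilon2 \tag{8}$$

*and*

$$\|D\|\le U\le\|D\|+\frac54\varepsilon. \tag{9}$$

*If the eigenvalue in (7) is replaced by the upper end of an enclosure of width $\xi$, then (9) holds with $\xi$ added on the right.*

Theorem 3.1 of [1] asserts (9) for the same $U$, with independent batches and with the larger constants $10752$ and $1216$ in (5). It is therefore a special case. We prove one probability estimate for each batch, after which the argument is deterministic.

### 3.1 Square-root mean control

**Lemma 3.2.** *With probability at least $1-\delta/2$,*

$$q_i\le2r_i\quad\text{for all }i,\qquad h:=\sum_i\frac{(q_i-r_i)^2}{r_i}\le8mt\le\frac{\varepsilon^2}{64\kappa}. \tag{10}$$

*Proof.* Put $n=kN_0$. By (3) and independence, $\mathbb E\zeta^{n\widehat q_i}\le e^{nq_i(\zeta-1)}$ for $\zeta>0$. Markov's inequality and $\log\zeta\ge1-1/\zeta$ show that

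$$e^{nq_i(\zeta-1-\zeta^2\log\zeta)}\le e^{-nq_i(\zeta-1)^2}$$

bounds $\mathbb P(\widehat q_i\ge\zeta^2q_i)$ when $\zeta>1$, and $\mathbb P(\widehat q_i\le\zeta^2q_i)$ when $\zeta<1$. Let $d_i=\sqrt{q_i}-\sqrt{\widehat q_i}$. Taking $\zeta=1\pm\sqrt{t/q_i}$ gives $\mathbb P(|d_i|>\sqrt t)\le2e^{-L}$. The minus sign is needed only if $q_i>t$, and $d_i=0$ almost surely if $q_i=0$. Hence all $|d_i|\le\sqrt t$ with probability at least $1-\delta/2$.

By (5), $8mt\le\varepsilon^2/(64\kappa)$, and in particular $c\le4/3$. On the event just obtained, Cauchy–Schwarz gives

$$q_i\le\big(\sqrt{\widehat q_i}+\sqrt t\big)^2\le\tfrac32(\widehat q_i+2t)\le2r_i,$$

and so

$$|q_i-cr_i|=\big|2d_i\sqrt{\widehat q_i}+d_i^2-2t\big|\le2\sqrt t\,\big(\sqrt{\widehat q_i}+\sqrt t\big)\le\sqrt{8tr_i}.$$

Since $q$ and $r$ both sum to one, $h+(c-1)^2=\sum_i(q_i-cr_i)^2/r_i\le8mt$. □

### 3.2 Pair concentration with fixed weights

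We use matrix Bernstein [2, Theorem 1.4], applied with both signs, in the following form. Let $X$ be a random real symmetric $m\times m$ matrix with $\|X-\mathbb EX\|\le K$ almost surely and $\|\mathbb E(X-\mathbb EX)^2\|\le\sigma^2$. The average $\overline X$ of $N$ independent copies satisfies

$$\mathbb P\big(\|\overline X-\mathbb EX\|\ge\eta\big)\le2m\exp\left\{-\frac{N\eta^2}{2\sigma^2+2K\eta/3}\right\}\qquad(\eta>0). \tag{11}$$

**Lemma 3.3.** *Put $s_i=\max\{q_i/2,\tau/m\}$. With probability at least $1-\delta/2$,*

$$|f^T(\widehat J-J)f|\le15\tau\sum_is_if_i^2\qquad\text{for all }f\in\mathbb R^m. \tag{12}$$

*Proof.* Let $e_i$ be the coordinate vectors. The symmetric matrix

$$X=\sum_{i,j}\Pi(A)_{ij}\frac{e_ie_j^T}{\sqrt{s_is_j}}$$

is a convex combination of matrices of norm at most $m/\tau$. By (4), $J_{ij}\le2q_iq_j\le8s_is_j$. For every unit vector $y$, convexity therefore gives

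$$\mathbb E\|(X-\mathbb EX)y\|^2\le\mathbb E\|Xy\|^2\le\sum_{i,j}\frac{J_{ij}}{s_is_j}\,y_j^2\le8m.$$

Apply (11) with $K=2m/\tau$, $\sigma^2=8m$ and $\eta=15\tau$. The exponent has absolute value

$$\frac{25N_1\tau^2}{4m}=\frac{25N_1\varepsilon^2}{16384\,m\kappa^2}\ge L,$$

so the failure probability is at most $\delta/2$. Evaluating the quadratic form of $\overline X-\mathbb EX$ at $(\sqrt{s_i}f_i)_i$ gives (12). □

### 3.3 Normalization and truncation as one change of weights

*Proof of Theorem 3.1.* By a union bound, (10) and (12) hold together with probability at least $1-\delta$. Assume that they do. We have $w_r\le\tau\le1/64$, so $H$ is nonempty. Define two matrices by their columns:

$$F=\big(q_ix_i/\sqrt{r_i}\big)_{i\in H},\qquad G=\big(\sqrt{q_i}\,x_i\big)_{1\le i\le m}.$$

By (4), $D=\kappa G^TG$.

We first compare $\widehat C_H$ with $\kappa F^TF$. Take a unit vector $y\in\mathbb R^H$, extended by zeros where needed, and put $f=R^{-1/2}Py$. Then $f_i=y_i/\sqrt{r_i}-v^Ty$, and

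$$r^Tf=0,\qquad\sum_ir_if_i^2\le1,\qquad|f_i|\le1\quad(i\notin H).$$

Since $\sum_iq_ix_i=0$, we have $\sum_iq_if_ix_i=Fy$. Thus (4) gives $f^TJf=(q^Tf)^2-\|Fy\|^2$, and (6) yields

$$y^T(\kappa F^TF-\widehat C_H)y=\kappa(q^Tf)^2+\kappa f^T(\widehat J-J)f.$$

By Cauchy–Schwarz, $(q^Tf)^2=((q-r)^Tf)^2\le h$. By (10), $s_i\le r_i$ on $H$ and $s_i=\tau/m$ off $H$, so $\sum_is_if_i^2\le1+\tau\le16/15$. Now (12) gives

$$\|\widehat C_H-\kappa F^TF\|\le\kappa h+16\kappa\tau. \tag{13}$$

Next we interchange the factors. For a unit vector $\theta\in\mathbb R^m$, put $\mu_i=\kappa q_i(x_i^T\theta)^2$. Then $0\le\mu_i\le2\kappa r_i$ and $\sum_i\mu_i=\kappa\|G^T\theta\|^2\le\|D\|\le1$. Also

$$\kappa\,\theta^T(FF^T-GG^T)\theta=\sum_{i\in H}\Big(\frac{q_i}{r_i}-1\Big)\mu_i-\sum_{i\notin H}\mu_i.$$

By Cauchy–Schwarz, the square of the first sum is at most $\sum_i(q_i/r_i-1)^2\mu_i\le2\kappa h$. The second sum is at most $2\kappa w_r\le2\kappa\tau$. Hence

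$$\|\kappa FF^T-\kappa GG^T\|\le\sqrt{2\kappa h}+2\kappa\tau. \tag{14}$$

The matrices $F^TF$ and $FF^T$ have the same largest eigenvalue, as do $G^TG$ and $GG^T$. Adding (13) and (14), and using $\kappa h\le\varepsilon^2/64$, we obtain

$$\big|\lambda_{\max}(\widehat C_H)-\|D\|\big|\le\kappa h+\sqrt{2\kappa h}+18\kappa\tau\le\frac{1+12+18}{64}\,\varepsilon<\frac\varepsilon2.$$

This proves (8). Taking the positive part cannot increase the distance to $\|D\|$, and $0\le16\kappa w_r\le\varepsilon/4$, so (9) follows. Using the upper end of an enclosure increases $U$ by an amount in $[0,\xi]$. □

## 4 Consequences and scope

**Corollary 4.1 (One batch and the whole spectrum).** *Let a count law with total $k\ge2$ satisfy (3), without necessarily being stable. Use one sample of $N\ge656\,m\kappa^2L/\varepsilon^2$ independent counts as both batches, and extend $\widehat C_H$ by zeros to an $m\times m$ matrix $\widehat C$. With probability at least $1-\delta$, the decreasingly ordered eigenvalues satisfy*

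$$\max_{1\le j\le m}|\lambda_j(\widehat C)-\lambda_j(D)|\le\varepsilon/2.$$

*Proof.* Stability entered only through (3), and $N$ meets both conditions in (5). Pad $F$ with zero columns to make it square. Bounds (13) and (14) persist, and interchanging square factors preserves the spectrum. Apply Weyl's inequality $|\lambda_j(B)-\lambda_j(B')|\le\|B-B'\|$ for symmetric matrices to each bound. □

The hypothesis holds whenever $p$ is log-concave on the positive orthant. Indeed, the tangent plane at $\mathbf 1$ gives $\log p(z)\le k(q^Tz-1)$. Substituting $z/(q^Tz)$ and using homogeneity gives (3).

The parity confidence certificate [1, Corollary 4.2] uses two statistical inputs: the bound (9) and the estimate $h\le\varepsilon^2/(256\kappa)$. At the sample sizes of [1], both hold on the event above, since $h\le8mt\le\varepsilon^2/(1344\kappa)$. The deterministic parity inequality and the sampling lower bound of [1] are separate results and are not reproved here. The orders of the sample sizes are the same as in [1], and the constants in (5) have not been optimized.

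## Disclosure of AI assistance

This note was written by an AI system. No proof relies on machine computation.
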